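# A short proof of a Berry–Esseen bound for statistics of absolutely regular samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bentkus, Götze and Tikhomirov on the normal approximation of a statistic $T=S+R$ of $N\ge2$ strictly stationary observations whose absolute regularity coefficients decay exponentially. The linear part $S$ is a normalized sum of centered terms with bounded third absolute moments, and its variance is bounded away from zero. The error is $O(N^{-1/2}\log^2N+\mathbf E|R|+\gamma\sqrt N\log^2N)$, where $\gamma$ bounds in $L^{3/2}$ the changes of $R$ as consecutive observations are removed one at a time. The proof starts from $R$, adds $S$ block by block, and solves the resulting linear recursion for the characteristic functions.

*Mathematics Subject Classification.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Berry–Esseen bounds, absolute regularity, nonlinear statistics, characteristic functions.

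## 1. Introduction and results

Consider a strictly stationary sequence $X_1,X_2,\dots$ with values in a measurable space $(\mathcal X,\mathcal A)$. Write $\sigma[j,k]$ for the σ-algebra generated by $X_j,\dots,X_k$. Dependence is measured by the coefficients of absolute regularity

$$\beta(m)=\sup_{k\ge1}\ \mathbf E\operatorname*{ess\,sup}_{B\in\sigma[k+m,\infty)}\big|\mathbf P\{B\mid\sigma[1,k]\}-\mathbf P\{B\}\big|.$$

This note concerns the rate of normal approximation for real statistics of the form

$$T=S+R,\qquad S=\frac1{\sqrt N}\sum_{j=1}^Ng(X_j),\qquad \mathbf E\,g(X_1)=0. \tag{1.1}$$

Here $R$ is a measurable function of $X_1,\dots,X_N$, and both $g$ and $R$ may change with $N$. Put $\sigma_N^2=\mathbf ES^2$, and let $\Phi$ be the standard normal distribution function. The hypotheses are that, for some positive constants $\Sigma,\rho,K,b$,

$$\sigma_N\ge\Sigma, \tag{1.2}$$

$$\mathbf E|g(X_1)|^3\le\rho, \tag{1.3}$$

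$$\beta(m)\le Ke^{-bm}\qquad\text{for all } m\ge1. \tag{1.4}$$

Conditions (1.2) and (1.3) are needed only for the sample size under consideration. We write $\|\xi\|_p=(\mathbf E|\xi|^p)^{1/p}$.

**Theorem 1.1.** *Let $N\ge2$, and suppose that (1.2)–(1.4) are satisfied. For $1\le j\le k\le N$, let $R_{j,k}$ be any real measurable function of $X_1,\dots,X_{j-1},X_{k+1},\dots,X_N$. Put $R_{j,j-1}=R$ and*

$$\gamma=\max\big\{\|R_{j,k}-R_{j,k-1}\|_{3/2}:\ 1\le j\le k\le N,\ k-j\le\log^3N\big\}.$$

*Then, with a constant $A=A(K,b,\Sigma,\rho)$,*

$$\sup_x\big|\mathbf P\{T<\sigma_Nx\}-\Phi(x)\big|\le AN^{-1/2}\log^2N+A\,\mathbf E|R|+A\gamma\sqrt N\log^2N. \tag{1.5}$$

*If $g$ does not change with $N$ and*

$$\sigma^2=\lim_{N\to\infty}\sigma_N^2=\mathbf Eg^2(X_1)+2\sum_{j\ge1}\mathbf Eg(X_1)g(X_{1+j})>0,$$

*then (1.5) also holds with $\sigma$ in place of $\sigma_N$ and with $A=A(K,b,\sigma,\rho)$.*

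This contains Theorem 1.1 of Bentkus, Götze and Tikhomirov (1995). We refer throughout to their preprint, which has $\log^3N$ in the last term of (1.5) and remarks that the logarithms can be improved. The value $N=1$, where the logarithms vanish, has to be excluded in either version. Their applications to $U$-statistics, Studentized means and other statistics consist in estimating $\mathbf E|R|$ and $\gamma$, and are not repeated here.

The original proof follows Stein (1972) and Tikhomirov (1980) and derives a differential equation for $f(t)=\mathbf Ee^{itT}$. Expanding $f'(t)$ produces characteristic functions of statistics with a group of summands missing from the middle. The equation does not control these. They have to be compared with $f$ by averaging over the position of the gap and estimating the variance of that average; see (4.15)–(4.18) of the preprint.

We instead cut $S$ into block sums $Y_1,\dots,Y_n$ and consider, for fixed $t$,

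$$f_k=\mathbf E\exp\{it(R+Y_1+\dots+Y_k)\}.$$

Every $f_k$ contains the whole remainder, and blocks are only ever removed from the right end. Removing them therefore gives an earlier term of the same sequence, and we obtain a closed linear recursion with a small additive error. A short induction on complex numbers, Lemma 2.2, reduces it to first order, and a geometric sum solves it. The probabilistic comparison step, the differential equation and the truncation of $g$ all disappear. No Berry–Esseen theorem for sums is used.

The closest earlier argument is that of Heinrich (1982). For sums of $m$-dependent variables he factorizes the characteristic function into ratios of successive characteristic functions and bounds these ratios by induction. Our additions are to start the recursion at $R$ and to make the induction tolerate additive errors. The latter is needed because our $f_k$ may be much smaller than the errors caused by $R$ and by mixing. Expanding in products of factors $e^{itY}-1$, and bounding a product through its alternate factors, are devices from Tikhomirov (1980), who obtained the rate $N^{-1/2}\log^2N$ for sums. Replacing $R$ by $R_{j,k}$ through Hölder's inequality is taken from Bentkus, Götze and Tikhomirov (1995).

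For independent observations, bounds for general statistics were given by van Zwet (1984) and Chen and Shao (2007). Jirak and Wu (2026) treat Studentized sums and $U$-statistics of processes driven by independent innovations. Williams and Hafouta (2026) adapt the differential equation to nonstationary $\varphi$-mixing samples and suggest looking for a simpler proof of their theorem. We consider only the stationary case.

**Notation.** The letters $A,A_1,A_2$ stand for constants that are at least 1 and depend only on the parameters named in the theorem. The value of $A$ may vary from line to line. For complex random variables we put $\operatorname{cov}(U,V)=\mathbf EUV-\mathbf EU\,\mathbf EV$.

The one result that we quote is Esseen's smoothing inequality (Petrov (1975), Chapter V). There is an absolute constant $C$ such that, for every real random variable $T$ and every $\tau>0$,

$$\sup_x|\mathbf P\{T<x\}-\Phi(x)|\le C\int_0^\tau\big|\mathbf Ee^{itT}-e^{-t^2/2}\big|\,\frac{dt}t+\frac C\tau. \tag{1.6}$$

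## 2. Auxiliary results

The first lemma collects standard consequences of the definition of $\beta(m)$; compare Yoshihara (1976) and Eberlein (1984).

**Lemma 2.1.** (i) *Let $\xi_s=(X_j)_{j\in J_s}$, $1\le s\le p$, where the $J_s$ are finite sets with $\min J_{s+1}-\max J_s\ge m$. Let $F$ be measurable with $|F|\le D$. Replacing $\xi_1,\dots,\xi_p$ by mutually independent copies changes $\mathbf EF(\xi_1,\dots,\xi_p)$ by at most $2(p-1)D\beta(m)$.*

(ii) *Let $U$ be a function of the observations indexed by an interval $I\subset[1,N]$, and let $V$ be a function of those whose indices in $[1,N]$ are at distance at least $m$ from $I$. If $|U|\le D$ and $|V|\le1$, then $|\operatorname{cov}(U,V)|\le6D\beta(m)$.*

(iii) *If $\mathbf Eg(X_1)=0$ and (1.3) holds, then $|\mathbf Eg(X_j)g(X_{j+m})|\le2\rho^{2/3}\beta(m)^{1/3}$.*

*Proof.* (i) Take $p=2$ and $k=\max J_1$. Let $\mu$ be the joint law and $\nu$ the product of its marginals. For a finite union $G=\bigcup_sB_s\times C_s$ of measurable rectangles with disjoint $B_s$,

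$$|(\mu-\nu)(G)|=\Big|\mathbf E\sum_s\mathbb I\{\xi_1\in B_s\}\big(\mathbf P\{\xi_2\in C_s\mid\sigma[1,k]\}-\mathbf P\{\xi_2\in C_s\}\big)\Big|\le\beta(m).$$

Such sets form an algebra generating the product σ-algebra. By the monotone class theorem the bound holds for all measurable $G$, so $|\mu-\nu|$ has total mass at most $2\beta(m)$. This proves (i) for $p=2$. For larger $p$, detach $\xi_p,\xi_{p-1},\dots$ in turn.

(ii) Make the observations to the left of $I$, in $I$, and to the right of $I$ that enter $UV$ into three independent groups. By (i), this changes $\mathbf EUV$ by at most $4D\beta(m)$ and $\mathbf EV$ by at most $2\beta(m)$. Afterwards the covariance is zero.

(iii) With $\mu,\nu$ as above for the pair $(X_j,X_{j+m})$, the expectation equals $\int g(x)g(y)\,d(\mu-\nu)$. Apply Hölder's inequality to $|g(x)|\cdot|g(y)|\cdot1$ and the measure $|\mu-\nu|\le\mu+\nu$. This gives the bound $(2\rho)^{2/3}(2\beta(m))^{1/3}$. ∎

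The second lemma says that a recursion with small, rapidly decreasing coefficients is nearly of first order.

**Lemma 2.2.** *Let $0<\theta\le1/4$ and $\varepsilon\ge0$. Let $f_k$, $k\le n$, be complex numbers with $f_k=f_0$ for $k\le0$. Suppose that, for $1\le k\le n$,*

$$\Big|f_k-f_{k-1}-\sum_{r\ge1}c_{k,r}f_{k-1-r}\Big|\le\varepsilon, \tag{2.1}$$

*where $|c_{k,r}|\le\theta4^{-r}$. Then, with $c_k=\sum_{r\ge1}c_{k,r}$,*

$$|f_k-(1+c_k)f_{k-1}|\le4\theta^2|f_{k-1}|+2\varepsilon,\qquad1\le k\le n.$$

*Proof.* Put $w_k=|f_k|+\varepsilon/\theta$. We show by induction that

$$|f_j-f_{j-1}|\le2\theta w_{j-1},\qquad j\le n. \tag{2.2}$$

This is trivial for $j\le0$. If it holds for all $j<k$, then $w_j\ge(1-2\theta)w_{j-1}\ge w_{j-1}/2$ for these $j$, and so $w_{k-1-r}\le2^rw_{k-1}$. By (2.1),

$$|f_k-f_{k-1}|\le\varepsilon+\theta\sum_{r\ge1}2^{-r}w_{k-1}\le2\theta w_{k-1},$$

which completes the induction.

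Summing (2.2) gives $|f_{k-1-r}-f_{k-1}|\le2\theta\sum_{s=1}^rw_{k-1-s}\le4\theta\,2^rw_{k-1}$. Replacing each $f_{k-1-r}$ in (2.1) by $f_{k-1}$ therefore costs at most $4\theta^2w_{k-1}\le4\theta^2|f_{k-1}|+\varepsilon$. ∎

## 3. Proof of Theorem 1.1

The second assertion follows from the first. Indeed, Lemma 2.1(iii) and (1.4) give

$$|\sigma_N^2-\sigma^2|\le\frac2N\sum_{j\ge1}j\,|\mathbf Eg(X_1)g(X_{1+j})|\le\frac AN.$$

For large $N$, condition (1.2) thus holds with $\Sigma=\sigma/2$, and $\sup_x|\Phi(\sigma x/\sigma_N)-\Phi(x)|\le A/N$. The remaining $N\ge2$ are covered by enlarging $A$.

To prove (1.5), divide $g$, $R$ and all $R_{j,k}$ by $\sigma_N$, and replace $\rho$ by $\max\{1,\rho\Sigma^{-3}\}$. This reduces us to the case $\sigma_N=1$, $\rho\ge1$. We may suppose that $\mathbf E|R|$ and $\gamma$ are finite. Put

$$m=\lceil11b^{-1}\log N\rceil,\qquad n=\lceil N/m\rceil,\qquad\ell=\lceil\log_4N\rceil,$$

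so that $N\le4^\ell\le4N$. Enlarging $A$ again, we may take $N$ so large that

$$\beta(j)\le N^{-10}\ \ (j\ge m),\qquad(\ell+1)m\le\log^3N,\qquad3\le n\le2N/m,\qquad3\le\ell\le N/2. \tag{3.1}$$

Split $\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_n$. All have length $m$, except that $I_1$ may be shorter. For every other integer $k$ let $I_k=\emptyset$. Fix $t\ge N^{-1/2}$ and define

$$Y_k=\frac1{\sqrt N}\sum_{j\in I_k}g(X_j),\qquad T_k=R+\sum_{j\le k}Y_j,\qquad f_k=\mathbf Ee^{itT_k}.$$

Thus $T_n=T$, and $T_k=R$ for $k\le0$. Also put

$$\eta=\rho^{1/3}mt/\sqrt N,\qquad h=t^2/n,\qquad q=e^{-h/2}.$$

Minkowski's inequality and $n\ge N/m$ give

$$\|tY_k\|_3\le\eta,\qquad h\le\eta^2,\qquad\eta\ge1/n\ge1/N. \tag{3.2}$$

The theorem rests on the following one-step estimate: *if $\eta\le1/32$ and $3\le k\le n$, then*

$$|f_k-qf_{k-1}|\le A_1\eta^3|f_{k-1}|+2\varepsilon,\qquad\text{where}\quad\varepsilon=A_2\,\eta\,(tm\gamma+N^{-1}). \tag{3.3}$$

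**Derivation of (1.5) from (3.3).** Let $\tau=\sqrt N/(32A_1\rho m^2)$ and $N^{-1/2}\le t\le\tau$. Then $\eta\le1/32$ and

$$A_1\eta^3\le\frac{mt^2}{32N}\le\frac h{16}.$$

Since $h\le1$, we have $q\le1-3h/8$. Hence $q+A_1\eta^3\le\lambda$, where $\lambda=1-h/4$. By (3.3), the differences $d_k=|f_k-q^k|$ satisfy

$$d_k\le\lambda d_{k-1}+A_1\eta^3\lambda^{k-1}+2\varepsilon,\qquad3\le k\le n.$$

Iterating,

$$d_n\le\lambda^{n-2}\big(d_2+A_1n\eta^3\big)+2\varepsilon\min\{n,4/h\}.$$

Here $\lambda^{n-2}\le2e^{-t^2/4}$ and $\min\{n,4/h\}\le5n/(1+t^2)$, while

$$d_2\le t\,\mathbf E|T_2|+h\le t\,\mathbf E|R|+3\eta.$$

Moreover $n\eta\le At\sqrt N$ and $n\eta^3\le At^3m^2/\sqrt N$. As $q^n=e^{-t^2/2}$, we obtain

$$\frac{|\mathbf Ee^{itT}-e^{-t^2/2}|}t\le Ae^{-t^2/4}\Big(\mathbf E|R|+\frac{(1+t^2)m^2}{\sqrt N}\Big)+A\,\frac{tm\gamma\sqrt N+N^{-1/2}}{1+t^2}.$$

For $0<t<N^{-1/2}$ the left side is at most $\mathbf E|T|+t/2\le\mathbf E|R|+2$. Insert these bounds into (1.6) and use $\int_0^\tau t(1+t^2)^{-1}dt\le\log N$. The result is

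$$\sup_x|\mathbf P\{T<x\}-\Phi(x)|\le A\big(m^2N^{-1/2}+\mathbf E|R|+m\gamma\sqrt N\log N\big).$$

This is (1.5), because $m\le A\log N$.

**Proof of (3.3).** We verify the hypotheses of Lemma 2.2. Put

$$u_k=e^{itY_k}-1,\qquad U_{k,r}=u_ku_{k-1}\cdots u_{k-r+1}.$$

Then $|u_k|\le2$ and $\|u_k\|_3\le\eta$. Also $U_{k,r}=0$ for $r>k$.

*Step 1: the products decrease geometrically.* We claim that

$$\|U_{k,r}\|_3\le48\,\eta\,4^{-r},\qquad k\le n,\quad1\le r\le\ell. \tag{3.4}$$

We may assume $r\le k$. Keep the $p=\lceil r/2\rceil$ factors $u_k,u_{k-2},\dots$ and bound each of the others by 2. The factors kept are separated by blocks of length $m$, so Lemma 2.1(i) gives

$$\mathbf E|U_{k,r}|^3\le8^p\big(\eta^{3p}+2p\,8^pN^{-10}\big).$$

Since $2p\le N$ and $4^p\le4N$, it follows that $\|U_{k,r}\|_3\le(2\eta)^p+4N^{-2}$. The first term is at most $2\eta\,16^{1-p}\le32\eta4^{-r}$. The second is at most $16\eta4^{-r}$, because $\eta\ge1/N$ and $4^r\le4N$. This proves (3.4).

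*Step 2: the recursion.* Let $1\le k\le n$. We have $e^{itT_k}-e^{itT_{k-1}}=U_{k,1}e^{itT_{k-1}}$ and

$$U_{k,r}e^{itT_{k-r}}=U_{k,r}e^{itT_{k-1-r}}+U_{k,r+1}e^{itT_{k-1-r}}.$$

Using this for $r=1,\dots,\ell-1$ yields the identity

$$e^{itT_k}-e^{itT_{k-1}}=\sum_{r=1}^{\ell-1}U_{k,r}e^{itT_{k-1-r}}+U_{k,\ell}e^{itT_{k-\ell}}. \tag{3.5}$$

The two factors of each term in the sum are almost uncorrelated. To see this, let $r<\ell$ and $r\le k$, and write

$$I_{k-r}\cup\dots\cup I_{k+1}=\{j_1,\dots,j_2\},\qquad R'=R_{j_1,j_2}.$$

This interval has at most $(r+2)m\le\log^3N$ points. Telescoping from $R_{j_1,j_1-1}=R$ therefore gives $\|R-R'\|_{3/2}\le(r+2)m\gamma$.

The variable $V=\exp\{it(T_{k-1-r}-R+R')\}$ involves only observations outside the interval. Each of them is separated from the observations in $U_{k,r}$ by a block of length $m$, namely $I_{k-r}$ or $I_{k+1}$. (If one of these blocks is short or empty, no index in $[1,N]$ lies beyond it.) Also $|e^{itT_{k-1-r}}-V|\le t|R-R'|$. Hölder's inequality, Lemma 2.1(ii) and (3.4) now give

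$$\begin{aligned}\big|\operatorname{cov}(U_{k,r},e^{itT_{k-1-r}})\big|&\le|\operatorname{cov}(U_{k,r},V)|+2t\,\|U_{k,r}\|_3\|R-R'\|_{3/2}\\&\le6\cdot2^rN^{-10}+96\,(r+2)4^{-r}\,\eta\,tm\gamma.\end{aligned}$$

The sum of these bounds over $r<\ell$ is at most $A\eta(tm\gamma+N^{-1})$. By (3.4), the last term of (3.5) has $L^1$ norm at most $48\eta/N$. Taking expectations in (3.5), we obtain (2.1) with $\varepsilon$ as in (3.3) and

$$c_{k,r}=\mathbf EU_{k,r}\quad(r<\ell),\qquad c_{k,r}=0\quad(r\ge\ell).$$

*Step 3: the coefficients.* Taylor's formula, $\mathbf EY_k=0$ and Hölder's inequality give

$$\big|c_{k,1}+\tfrac12t^2\,\mathbf EY_k^2\big|\le\eta^3,\qquad\big|c_{k,2}+t^2\,\mathbf EY_kY_{k-1}\big|\le\eta^3.$$

The second bound uses $|u_j|\le|tY_j|$ and $|u_j-itY_j|\le t^2Y_j^2/2$. For $3\le r<\ell$ we have $U_{k,r}=u_ku_{k-1}U_{k-2,r-2}$, so Hölder's inequality and (3.4) give

$$|c_{k,r}|\le48\,\eta^3\,4^{2-r}.$$

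Since $\eta\le1/32$, these three bounds show that Lemma 2.2 applies with $\theta=24\eta^2$. They also show that

$$\big|c_k+\tfrac12t^2v_k\big|\le A\eta^3,\qquad\text{where}\quad v_k=\mathbf EY_k^2+2\,\mathbf EY_kY_{k-1}. \tag{3.6}$$

To identify $v_k$, expand the variance:

$$1=\mathbf ES^2=\sum_{k=1}^nv_k+2\sum_{j\le k-2}\mathbf EY_jY_k.$$

By Lemma 2.1(iii) and (3.1), the last sum has modulus at most $AN\cdot N^{-10/3}\le A/N$. Stationarity gives $v_3=\dots=v_n$, and $|v_k|\le Am^2/N$ for all $k$. Hence $|nv_k-1|\le Am^2/N$ for $3\le k\le n$. By (3.2),

$$|t^2v_k-h|\le A\eta^2/n\le A\eta^3.$$

Together with (3.6) and $|q-1+h/2|\le h^2\le\eta^4$, this yields $|1+c_k-q|\le A\eta^3$ for $3\le k\le n$. Lemma 2.2 now gives

$$|f_k-qf_{k-1}|\le(A\eta^3+4\theta^2)|f_{k-1}|+2\varepsilon.$$

Since $\theta^2\le A\eta^3$, this is (3.3), and the theorem is proved. ∎

## References

Bentkus V., Götze F. and Tikhomirov A., *Berry–Esseen bounds for statistics of weakly dependent samples*, preprint, April 1995. Journal version: Bernoulli **3** (1997), 329–349.

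Chen L.H.Y. and Shao Q.-M., *Normal approximation for nonlinear statistics using a concentration inequality approach*, Bernoulli **13** (2007), 581–599.

Eberlein E., *Weak convergence of partial sums of absolutely regular sequences*, Statist. Probab. Lett. **2** (1984), 291–293.

Heinrich L., *A method for the derivation of limit theorems for sums of m-dependent random variables*, Z. Wahrsch. verw. Gebiete **60** (1982), 501–515.

Jirak M. and Wu W.B., *Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence*, arXiv:2612.09246 (2026).

Petrov V.V., *Sums of Independent Random Variables*, Springer, Berlin, 1975.

Stein C., *A bound for the error in the normal approximation to the distribution of a sum of dependent random variables*, Proc. Sixth Berkeley Symp. Math. Statist. Probab. **2** (1972), 583–602.

Tikhomirov A.N., *On the rate of convergence in the central limit theorem for weakly dependent random variables*, Theory Probab. Appl. **25** (1980), 790–809.

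Williams B. and Hafouta Y., *Berry–Esseen bounds for statistics of non-stationary, φ-mixing random variables*, arXiv:2604.03712 (2026).

Yoshihara K., *Limiting behavior of U-statistics for stationary, absolutely regular processes*, Z. Wahrsch. verw. Gebiete **35** (1976), 237–252.

van Zwet W.R., *A Berry–Esseen bound for symmetric statistics*, Z. Wahrsch. verw. Gebiete **66** (1984), 425–440.
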